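# Sharp Bounds on the Information Lost by Weighted Jensen-Shannon Screening of Conditionally Independent Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted Jensen-Shannon screening scores each covariate separately against a multi-class response and discards those with small scores. This paper asks how much of the joint score is lost in this way. We consider categorical or sliced covariates that are conditionally independent given the class. For every class distribution and every dimension, the loss is at most $K^*=1.3346\ldots$ times the sum of the discarded scores. The constant is sharp: the best constant tends to $K^*$ whenever the probability of the rarest class tends to zero. If every class has probability at least $1/14$, the best constant is 1, as it is for information gain. For a balanced response, it equals 1 if and only if there are at most 14 classes. These results give a finite-sample bound on the screening loss without any minimum signal condition.

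**Keywords:** Feature Screening, Multi-Class Response, Weighted Jensen-Shannon Divergence, Subadditivity, Sharp Constant

## 1. Introduction

Marginal screening, introduced by Fan and Lv [1], reduces ultra-high-dimensional data by examining one covariate at a time. For a multi-class response, Ni and Fang [2] scored covariates by information gain. Jiang and Deng [3] proposed WJS-SIS, whose score is the Jensen-Shannon (JS) divergence [4] between the class-conditional and pooled laws of a covariate, averaged over classes. Their sure screening guarantee assumes that every active score exceeds a lower bound. Without that assumption some active covariates will be discarded, and the question becomes whether their scores reveal how much has been lost.

For information gain the answer is classical. When the covariates are conditionally independent given the class, mutual information is submodular (Krause and Guestrin [5]), so the loss is at most the sum of the discarded scores. Beraha *et al.* [6] related this kind of loss to prediction error.

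The score of [3] is an $f$-information, that is, an $f$-divergence between a joint law and the product of its marginals. Much less is known about such quantities. Polyanskiy and Wu [7, Section 7.8] asked which of them are subadditive over conditionally independent observations. Abbe and Boix-Adserà [8] proved subadditivity of the $\chi^2$-information for a balanced binary label. Abin *et al.* [9] proved it for a variant of the JS information in which the pooled law is replaced by an optimized centre.

The closest work is that of Abin and Gohari [10], who gave a sufficient condition for subadditivity under all class distributions. One of their examples shows that Shannon information plus twice the weighted JS score is subadditive. Writing $e$ for that score and $I$ for Shannon information, this says

$$e(Z,W)-e(Z)\le e(W)+\tfrac12 I(Z;W) \tag{1}$$

for $Z,W$ conditionally independent given the class. The last term of (1) is not bounded by any fixed multiple of $e(W)$. Indeed, if $Z$ and $W$ both equal a balanced $R$-class response, it is $\frac12\ln R$, while $e(W)\le\ln2$.

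In this paper we bound the left side of (1) by a multiple of $e(W)$ alone and find the optimal universal multiple. We also show that the last term of (1) can be dropped for 14 balanced classes and cannot be dropped for 15 or more. To our knowledge, neither this sharp bound nor this threshold has appeared before. Our proofs begin by averaging over posterior distributions, as in [10]. The concavity argument used there would give subadditivity for every class distribution, which is false for $e$, so the remaining steps are different.

Section 2 defines the screening loss. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are in the Appendix.

## 2. Method

### 2.1. Basic Setting

The response $Y$ takes values in $\{1,\dots,R\}$, where $R\ge2$, with probabilities $p=(p_1,\dots,p_R)$. We assume $p_{\min}=\min_r p_r>0$. The covariates are $X=(X_1,\dots,X_P)$, and $X_S=(X_j)_{j\in S}$. Logarithms are natural and $0\ln0=0$. Another base would rescale all scores equally.

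### 2.2. Weighted JS Divergence

Let $Z$ be a finite-valued variable or vector, with law $Q_Z$ and with conditional law $Q_{Z|r}$ given $Y=r$. Define

$$e(Z)=\sum_{r=1}^R p_r\,JS(Q_{Z|r}\,\|\,Q_Z)=JS(Q_{ZY}\,\|\,Q_Z\otimes Q_Y),$$

where $JS(A\|B)=\frac12KL(A\|M)+\frac12KL(B\|M)$ and $M=(A+B)/2$.

The WJS-SIS score of $X_j$ is $e_j=e(X_j)$. The active set is $D=\{j:e_j>0\}$, and $d_0=|D|$.

### 2.3. Screening Loss

The loss from retaining only the set $S$ is

$$\mathcal L(S)=e(X)-e(X_S).$$

This is the increase in the smallest achievable log loss for distinguishing genuine pairs $(X,Y)$ from equally frequent pairs whose label is drawn independently.

Let $K(p)$ be the smallest constant such that

$$e(Z,W)-e(Z)\le K(p)\,e(W) \tag{2}$$

for all finite-valued $Z,W$ that are conditionally independent given $Y$. Taking $Z$ constant shows that $K(p)\ge1$. Equality means that $e$ is subadditive for the class distribution $p$.

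## 3. Theoretical Properties

The screening results use the following conditions.

**Condition 1 (C1).** Each covariate takes at most $L$ values. Continuous covariates are first sliced at fixed cut points.

**Condition 2 (C2).** $X_1,\dots,X_P$ are mutually independent given $Y$.

**Condition 3 (C3).** The sample consists of $N$ independent copies of $(X,Y)$, and $\hat e_j$ is the score computed from the empirical law of $(X_j,Y)$.

No lower bound on the active scores or on the cell probabilities is assumed. Let $\sigma=0.23196\ldots$ be the root in $(0,1)$ of

$$\ln(2\sigma)+1-\sigma=0,$$

and put

$$K^*=1+\frac{\sigma}{\ln2}=1.3346\ldots$$

The first two theorems concern the constant in (2).

**Theorem 3.1.** *For every $R$ and $p$, $K(p)\le K^*$. Along any sequence of class distributions with $p_{\min}\to0$, we have $K(p)\to K^*$.*

Thus $K^*$ is already sharp among binary responses, and it is also sharp among balanced responses.

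**Theorem 3.2.** *If $p_{\min}\ge1/14$, then $K(p)=1$. If $p$ is uniform and $R\ge15$, then $K(p)>1$. Hence, for a balanced response, the weighted JS score is subadditive over conditionally independent variables if and only if $R\le14$.*

The next two theorems apply these results to screening.

**Theorem 3.3.** *Under (C1) and (C2), every $S\subseteq\{1,\dots,P\}$ satisfies*

$$0\le\mathcal L(S)\le K(p)\sum_{j\notin S}e_j\le K^*\sum_{j\notin S}e_j .$$

*For a given $p$, no constant smaller than $K(p)$ works for all $P$, $L$ and all such models.*

For a fixed $S$, the proof allows the retained covariates to be arbitrarily dependent. It needs only that $X_S$ and the individual discarded covariates be mutually independent given $Y$.

**Theorem 3.4.** *Assume (C1)–(C3). For $0<\xi<1$, put*

$$\lambda_N=\frac3N\Big(RL\ln(N+1)+\ln\frac P\xi\Big),\qquad \hat D=\{j:\hat e_j>\lambda_N\}.$$

*With probability at least $1-\xi$, we have $\hat D\subseteq D$ and*

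$$\mathcal L(\hat D)\le K(p)\sum_{j\in D}\min(e_j,4\lambda_N)\le4K^*d_0\lambda_N .$$

## 4. Examples

These examples are exact constructions. No simulations are reported.

### 4.1. The Class Distributions of Jiang and Deng

The balanced design of [3] has $K(p)=1$ exactly when $R\le14$. Their unbalanced design has $p_{\min}=2/(3R)$, so $K(p)=1$ whenever $R\le9$. For both four-class designs, under (C2), the discarded scores therefore bound the loss with no extra factor.

### 4.2. Fifteen Balanced Classes

Let $u=v=\sqrt{30}$ on class 1. Let $u=(15-\sqrt{30})/7$ and $v=0$ on seven other classes, and exchange $u$ and $v$ on the last seven. Take conditionally independent binary covariates with

$$\Pr(Z=1\mid Y=r)=\varepsilon u_r,\qquad \Pr(W=1\mid Y=r)=\varepsilon v_r .$$

Each covariate is ambiguous on its own, but $Z=W=1$ identifies class 1. The proof of Theorem 3.2 shows that $e(Z,W)>e(Z)+e(W)$ for small $\varepsilon>0$.

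### 4.3. One Rare Class

Let $p_1=\delta$ and $s,t\in(0,1)$. Take conditionally independent binary covariates with

$$\Pr(Z=0\mid Y=1)=s,\qquad \Pr(W=0\mid Y=1)=t,$$

$$\Pr(Z=1\mid Y=r)=\Pr(W=1\mid Y=r)=\delta^{2/3}\quad(r\ne1).$$

For small $\delta$, a positive value of one covariate is usually a false alarm, while two positive values usually indicate class 1. Take $s=\sigma/(1-\sigma)$. Then $[e(Z,W)-e(Z)]/e(W)$ tends to $K^*$ as first $\delta\to0$ and then $t\to1$.

## 5. Conclusion

Under conditional independence, the discarded weighted JS scores bound the screening loss up to the sharp universal factor $1.3346\ldots$. No extra factor is needed when every class has probability at least $1/14$, and $1/14$ cannot be replaced by $1/15$. We have not determined the exact critical value between these two numbers, or the value of $K(p)$ when it exceeds 1. We also do not claim that $K^*$ is sharp in the special case $S=\varnothing$.

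## Appendix

For a vector $h$ indexed by classes, write $\mathrm E h=\sum_rp_rh_r$. A *density* is a vector $u\ge0$ with $\mathrm Eu=1$. For two densities $u,v$ we always write $c=\mathrm E[uv]$. Functions act on vectors coordinatewise. Define

$$\Psi(x,y)=x\ln\frac{2x}{x+y}+y\ln\frac{2y}{x+y},\qquad \phi(t)=\Psi(t,1),\qquad \mathrm{kl}(x,y)=x\ln\frac xy-x+y,$$

$$G(u,v,c)=uv\ln v+c\ln c-(uv+c)\ln\frac{uv+c}{1+u},$$

$$\Delta(u,v)=\mathrm E\Big[(uv+c)\ln\frac{(1+u)(1+v)}{2(uv+c)}\Big]+c\ln c+\frac{c-1}2 .$$

We have $\phi(1)=\phi'(1)=0$ and $\phi''(t)=1/(t(1+t))$. Minimizing over $m$ shows that

$$G(u,v,c)=\inf_{m>0}\big[u\,\mathrm{kl}(v,m)+\mathrm{kl}(c,m)\big]\ge0. \tag{3}$$

We use $0.2319<\sigma<0.2320$. Thus $\kappa=K^*-1$ lies in $(1/3,\,0.335)$, and $\rho=(1-\sigma)/\sigma$ lies in $(3.3,\,3.4)$.

Five lemmas precede the proofs of the theorems.

**Lemma 1.** *Let $Z,W$ be conditionally independent given $Y$. For values of positive probability, define the densities $u_z(r)=Q_{Z|r}(z)/Q_Z(z)$ and $v_w(r)=Q_{W|r}(w)/Q_W(w)$, and let $c_{zw}=\mathrm E[u_zv_w]$. Then*

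$$2[e(Z,W)-e(Z)]=\sum_{z,w}Q_Z(z)Q_W(w)\,\mathrm EG(u_z,v_w,c_{zw}), \tag{4}$$

$$2[e(Z,W)-e(Z)-e(W)]=\sum_{z,w}Q_Z(z)Q_W(w)\,\Delta(u_z,v_w). \tag{5}$$

*Proof.* By homogeneity of $\Psi$,

$$2e(Z,W)=\sum_{z,w} Q_Z(z)Q_W(w)\,\mathrm E\Psi(u_zv_w,c_{zw}),\qquad 2e(Z)=\sum_z Q_Z(z)\,\mathrm E\phi(u_z).$$

Averaging over $w$ turns both $v_w$ and $c_{zw}$ into 1. Hence

$$\phi(u_z)=\sum_wQ_W(w)\Big[u_zv_w\ln\frac{2u_z}{1+u_z}+c_{zw}\ln\frac2{1+u_z}\Big].$$

Subtraction gives (4). For (5), subtract the analogous expression for $e(W)$ and note that $c_{zw}-1$ averages to zero. ∎

**Lemma 2.** *Put $a(t)=1+\sigma(t-1)$ and $b(t)=(t+3)/4$. For $t\ge0$, define*

$$\beta(t)=\begin{cases}b(t),&t\le90,\\ \sigma t+\frac12\ln t,&t>90,\end{cases}\qquad \alpha(t)=\begin{cases}a(t),&t\le1,\\ \beta(t),&t>1,\end{cases}$$

*and let $\theta_0=\mathrm{kl}(1,\beta)$ and $\theta_1=K^*\phi-\theta_0$. Then, for all $t\ge0$:*

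1. *$\alpha\ge a$ and $\beta\le b$;*
2. *$\mathrm{kl}(1,a)\le \mathrm{kl}(1,\alpha)\le\theta_0$;*
3. *$\max\{\phi,\ \mathrm{kl}(t,\alpha),\ \mathrm{kl}(t,\beta)\}\le\theta_1$.*

*Proof.* For $t\le90$, part 1 follows from $\sigma<1/4$. For $t>90$ it follows from $1\le\frac12\ln t\le0.75+0.018t$.

Part 2 holds because $\beta\le a=\alpha\le1$ on $[0,1]$ and $1\le a\le\alpha=\beta$ on $[1,\infty)$.

For part 3, note that $\phi$, $\mathrm{kl}(t,a)$, $\mathrm{kl}(t,b)$ and $\mathrm{kl}(1,b)$ all have a double zero at $t=1$. We may therefore compare them through their second derivatives. First,

$$\frac{[\mathrm{kl}(t,b)+\mathrm{kl}(1,b)]''}{\phi''}=1+\frac{4t}{(t+3)^2}\le\frac43<K^*.$$

This gives $\mathrm{kl}(t,\beta)\le\theta_1$ on $[0,90]$. Next,

$$\frac{[\mathrm{kl}(t,a)+\mathrm{kl}(1,b)]''}{\phi''}=\frac{\rho^2(1+t)}{(t+\rho)^2}+\frac{t(1+t)}{(t+3)^2}.$$

Both terms increase on $(0,1]$, and their sum at 1 is $2(1-\sigma)^2+\frac18<\frac43$. This gives $\mathrm{kl}(t,\alpha)\le\theta_1$ on $[0,1]$.

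The ratio $\mathrm{kl}(1,b)''/\phi''=t(1+t)/(t+3)^2$ is increasing and equals $1/8$ at $t=1$. So $\phi/3-\mathrm{kl}(1,b)$ is convex up to some point beyond 1, and concave afterwards. It is nonnegative on the convex part. It is also positive at 90, since $\phi(90)/3>19.18$ and $\mathrm{kl}(1,b(90))<19.11$. Thus $\theta_0\le\phi/3$ on $[0,90]$, which gives $\phi\le\theta_1$ there.

Finally let $t>90$, so that $\ln t>4.49$. Then

$$\phi(t)\ge t\ln2-\ln t-0.32 .$$

Using $\ln\beta\ge\ln(\sigma t)$ and $-1-\ln\sigma=\ln2-\sigma$, we get

$$\theta_0\le\sigma t-\tfrac12\ln t+0.462\le\sigma t-0.335\ln t-0.108\le\kappa\phi .$$

Hence $\phi\le\theta_1$. Put $y=\ln t/(2\sigma t)$. Then $y<1/9$, so $\ln(1+y)\ge0.9y$, and

$$\mathrm{kl}(t,\beta)=t\ln2-t\ln(1+y)+\tfrac12\ln t\le t\ln2-1.43\ln t\le\phi\le\theta_1 .$$

This proves part 3. ∎

**Lemma 3.** *For every class distribution and all densities $u,v$,*

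$$\mathrm EG(u,v,c)\le\mathrm E[u\,\theta_1(v)]+c\,\mathrm E\theta_0(v). \tag{6}$$

*Proof.* If $c=0$, the left side is zero and the right side is nonnegative.

*Case $0<c\le5$.* Let $\gamma=\alpha$ if $c\le1$, and $\gamma=\beta$ otherwise. Take $m=c\gamma(v)$ in (3). We have

$$u\,\mathrm{kl}(v,c\gamma)+\mathrm{kl}(c,c\gamma)=u\,\mathrm{kl}(v,\gamma)+c\,\mathrm{kl}(1,\gamma)-uv\ln c+(c-1)u\gamma .$$

By Lemma 2, it suffices to show that $(c-1)\mathrm E[u\gamma(v)]\le c\ln c$.

If $c\le1$, then $\mathrm E[u\gamma(v)]\ge a(c)\ge b(c)$. If $c>1$, then $\mathrm E[u\gamma(v)]\le b(c)$. In both cases,

$$(c-1)\mathrm E[u\gamma(v)]\le(c-1)(c+3)/4 .$$

The function $\ln c-(c-1)(c+3)/(4c)$ has derivative $-(c-1)(c-3)/(4c^2)$. It vanishes at 1 and equals $\ln5-1.6>0$ at 5. It is therefore nonnegative on $(0,5]$, as required.

*Case $c>5$.* Put $k=c/2$ and $n=k+1>\rho$, and take $m=v+n$ in (3). Then

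$$\mathrm EG\le2n+1-c+c\ln\frac c{1+n}+c\,\mathrm E\ln\frac{1+n}{v+n}-\mathrm E\Big[uv\ln\Big(1+\frac nv\Big)\Big].$$

The density $(v+n)/(1+n)$ lies coordinatewise between 1 and $a(v)=(v+\rho)/(1+\rho)$. Hence

$$\mathrm E\ln\frac{1+n}{v+n}=\mathrm E\,\mathrm{kl}\Big(1,\frac{v+n}{1+n}\Big)\le\mathrm E\,\mathrm{kl}(1,a(v))\le\mathrm E\theta_0(v).$$

Also $-t\ln(1+n/t)=\phi(t)-(1+t)\ln2+H(t)$, where

$$H(t)=\ln(1+t)-t\ln\Big(1+\frac k{1+t}\Big).$$

Since $\phi\le\theta_1$, the left side of (6) exceeds the right side by at most

$$3-c\ln(1+4/c)-\ln2+\mathrm E[uH(v)]. \tag{7}$$

We claim that $H(t)\le5t/(16k)$. Put $x=(1+t)^{-1/2}\le1$ and $y=kx^2$. The inequality $\ln(1+t)\le t/\sqrt{1+t}$ gives $H(t)\le t[x-\ln(1+y)]$. There are three ranges of $y$.

- If $y\le\frac12$, then $\ln(1+y)\ge0.8y$, and $x-0.8kx^2\le5/(16k)$.
- If $\frac12\le y\le2$, then $\ln(1+y)\ge y/2+0.075$ by concavity. Moreover $x\le y/2+1/(2k)\le y/2+0.075+5/(16k)$, because $k\ge5/2$.
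- If $y\ge2$, then $\ln(1+y)>1\ge x$.

This proves the claim, so $\mathrm E[uH(v)]\le5c/(16k)=5/8$. As $c\ln(1+4/c)$ is increasing, (7) is at most

$$3-5\ln1.8-\ln2+\tfrac58<-0.007 .$$

This proves (6). ∎

**Lemma 4.** *$K(p)=1$ if and only if $\Delta(u,v)\le0$ for all densities $u,v$. If $c=0$, then $\Delta=-1/2$. If $c>0$, then*

$$\Delta(u,v)=c\,[\chi(c)-2KL(\mu\|\nu)], \tag{8}$$

*where*

$$\chi(c)=\ln\frac{(3+c)^2}{16c}+\frac{c-1}{2c},\qquad \mu_r=p_r\frac{u_rv_r+c}{2c},\qquad \nu_r=p_r\frac{(1+u_r)(1+v_r)}{3+c}.$$

*Proof.* Both $\mu$ and $\nu$ are probability vectors, and the formulas for $\Delta$ follow by substitution. Sufficiency of $\Delta\le0$ follows from (5).

For necessity, note that $\Delta$ is symmetric and $\Delta(u,1)=0$. If $\mathrm Eh=0$, the derivative of $\Delta(u,1+th)$ at $t=0$ is $(\frac12-2+1+\frac12)\mathrm E[uh]=0$. By smoothness, for small mean-zero $h$ and $h'$,

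$$\Delta(u,1+h)=O(\|h\|^2),\qquad \Delta(1+h',1+h)=O(\|h'\|\,\|h\|^2).$$

Given $u$ and $v$, take conditionally independent binary $Z,W$ with $\Pr(Z=1\mid Y=r)=\varepsilon u_r$ and $\Pr(W=1\mid Y=r)=\varepsilon v_r$. The value $Z=1$ has probability $\varepsilon$ and density $u$. The value $Z=0$ has density $1-\varepsilon(u-1)/(1-\varepsilon)$. The same holds for $W$ with $v$. Thus (5) equals $\varepsilon^2\Delta(u,v)+O(\varepsilon^3)$, which is positive for small $\varepsilon$ if $\Delta(u,v)>0$. ∎

**Lemma 5.** *We have $\chi\le0$ on $(0,1.8]$. Each of the following functions is positive and satisfies $(3+c)^2\chi(c)\le\ell_i(c)^2$ on the stated interval:*

$$\ell_1=1.3c-2.306\ \text{ on }[1.8,2.2],\qquad \ell_2=c-1.68\ \text{ on }[1.8,4],\qquad \ell_3=1.12c-2.16\ \text{ on }[4,8].$$

*Proof.* We have

$$\chi'(c)=\frac{(c-1)(2c-3)}{2c^2(3+c)},\qquad\chi(1)=0,\qquad\chi(1.8)=\ln0.8+\tfrac29<0 .$$

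This proves the first assertion.

Next, $0.00313<\chi(2)<0.00314$. Bound the logarithm in $\chi$ by its tangent at $25/32$. With $z=c-2$, this gives

$$c\chi(c)\le \Pi(z):=0.00628+0.05314z+0.08z^2 .$$

Expanding,

$$c\ell_1^2-(3+c)^2\Pi=0.015872+0.223936z+z^2(1.60672+0.83686z-0.08z^2),$$

$$c\ell_2^2-(3+c)^2\Pi=0.0478-0.0089z+z^2(0.10232+0.14686z-0.08z^2).$$

In the first line, the bracket exceeds 1.4 for $|z|\le0.2$, and replacing it by 1.4 gives a quadratic with negative discriminant. In the second line, the linear part and the bracket are both positive for $-0.2\le z\le2$.

For $\ell_3$, let $F(c)=\ell_3^2/(3+c)^2-\chi(c)$. Then

$$2(3+c)^3F'(c)=-2c^2+17.7296c-38.6928+\frac{27}c-\frac{27}{c^2}.$$

The right side is concave on $[4,8]$ and positive at 4. So $F$ attains its minimum at an endpoint. Finally, $F(4)>0.001$ and $F(8)>0.0008$. ∎

**Theorem 3.1 proof:**

Insert (6) into (4). Averaging over $z$ turns both $u_z$ and $c_{zw}$ into 1. Therefore

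$$2[e(Z,W)-e(Z)]\le\sum_wQ_W(w)\,\mathrm E[\theta_1(v_w)+\theta_0(v_w)]=2K^*e(W).$$

For the limit, label a rarest class 1, put $\delta=p_1$, and use the covariates of Section 4.3. Let $V$ be any of $Z$, $W$ and $(Z,W)$. Write $Q_1$ for its law in class 1, $Q_0$ for its law in every other class, and $\bar Q=Q_0+\delta(Q_1-Q_0)$. Summing over the cells of $V$,

$$\frac{2e(V)}\delta=\sum\Psi(Q_1,\bar Q)+\frac{1-\delta}\delta\sum\Psi(Q_0,\bar Q).$$

As $\delta\to0$, the law $\bar Q$ concentrates on the all-zero cell. The first sum therefore tends to $h(Q_1(0))$, where $h(x)=\phi(x)+(1-x)\ln2$.

For the second term, use $\Psi(x,y)\le(x-y)^2/(x+y)$. Each cell with $Q_0\ge\delta^{2/3}/2$ contributes $O(\delta^{1/3})$. For small $\delta$, the only other cell is $(Z,W)=(1,1)$, where $Q_0=\delta^{4/3}$. By homogeneity, its contribution tends to $(1-s)(1-t)\ln2$. Hence

$$\liminf K(p)\ge\frac{h(st)-h(s)+(1-s)(1-t)\ln2}{h(t)}.$$

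We have $h(1)=0$ and $h'(x)=\ln(x/(1+x))$. As $t\to1$, the right side therefore tends to

$$1+\frac{s}{\ln2}\ln\frac{1+s}{2s}.$$

For $s=\sigma/(1-\sigma)$, the logarithm $\ln\frac{1+s}{2s}$ equals $-\ln(2\sigma)=1-\sigma$, so this limit is $K^*$. ∎

**Theorem 3.2 proof:**

Assume first that $p_{\min}\ge1/14$. By Lemma 4, we must show that $\Delta(u,v)\le0$. For $c\le1.8$, this follows from Lemmas 4 and 5.

*Step 1: a reduction for $1.8\le c\le8$.* Put $\omega=\sqrt{uv}$, so that $\mathrm E\omega\le1$ and $\mathrm E\omega^2=c$. For a threshold $\tau>0$, define

$$A=\{r:\omega_r>\tau\},\qquad T=2(3+c)[\nu(A)-\mu(A)].$$

Pinsker's inequality [11] states that $KL(\mu\|\nu)\ge2[\nu(A)-\mu(A)]^2$. So $2KL(\mu\|\nu)\ge T^2/(3+c)^2$. By (8) and Lemma 5, it suffices to prove $T\ge\ell_i(c)$ for some $i$ whose interval contains $c$.

Since $u+v\ge2\omega$,

$$T\ge\mathrm E[g(\omega)1_A],\qquad g(t)=4t-1-c-\frac{3-c}c\,t^2 .$$

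Put $x=14\,\mathrm E(\omega-\tau)_+$ and $y=14\,\mathrm E(\omega-\tau)_+^2$. Since $14p_r\ge1$ for every $r$, we have $y\le x^2$. Taking expectations in $\omega^2\le\tau\omega+\tau(\omega-\tau)_++(\omega-\tau)_+^2$ gives

$$14(c-\tau)\le\tau x+y\le\tau x+x^2. \tag{9}$$

*Step 2: $1.8\le c\le3$.* Take $\tau=1$. The set $A$ is nonempty because $c>1$, so its probability is at least $1/14$. Also $g(1)=(3-c)(c-1)/c\ge0$ and $g'(1)=6(c-1)/c>0$. Expanding $g$ at 1 gives

$$14T\ge g(1)+g'(1)x-\frac{3-c}c\,y. \tag{10}$$

Let $t_0>1$ solve $t_0(t_0-1)=14(c-1)$, and let $t_1=\sqrt{14c}$. By (9), $1+x\ge t_0$.

If $1+x\le t_1$, then (10) and $y\le x^2$ give $14T\ge g(1+x)$. If $1+x>t_1$, then $14c\ge14\,\mathrm E[\omega^21_A]\ge1+2x+y$. This forces $y\le(t_1-1)^2$, and (10) gives $14T\ge g(t_1)$. Since $g$ is concave, in both cases

$$T\ge\min\{g(t_0),g(t_1)\}/14 .$$

The function

$$g(t_1)/14=4\sqrt{c/14}-(1+c)/14-3+c$$

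is concave in $c$. At $c=1.8,\ 2.2,\ 3$ it exceeds $0.034,\ 0.554,\ 1.32$ respectively. It therefore exceeds $\ell_1$ on $[1.8,2.2]$ and $\ell_2$ on $[2.2,3]$.

For $t_0$, write $t_0=5+z$. Then $|z|\le2$ and $14c=34+9z+z^2$. Substitution gives

$$14^3c\,[g(t_0)/14-\ell_2(c)]=99.52+111.52z+362.28z^2+52z^3-z^4 .$$

The right side is at least $99.52+111.52z+254z^2$, which is positive. This completes Step 2.

*Step 3: $3\le c\le8$.* Take $\tau=(c+3)/6$, for which $g(\tau)=(c-3)^3/(36c)\ge0$. Expanding $g$ at $\tau$ and using (9),

$$14T\ge4x+\frac{c-3}c(2\tau x+y)\ge4x+\frac{c-3}c\,[\tau x+14(c-\tau)].$$

Let $x_0=2.66+0.7c$. The function $x_0^2+\tau x_0-14(c-\tau)$ is convex in $c$ and negative at 3 and at 8. So (9) implies $x\ge x_0$, and therefore

$$6cT\ge0.05c^3+6.39c^2-13.89c+7.29 .$$

For $3\le c\le4$, use $0.05c^3\ge0.15c^2$ to obtain

$$6c(T-\ell_2)\ge0.54c^2-3.81c+7.29>0 .$$

For $4\le c\le8$, put $z=c-5\ge-1$ to obtain

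$$6c(T-\ell_3)\ge0.64-0.48z+0.42z^2+0.05z^3\ge0.64-0.48z+0.37z^2>0 .$$

*Step 4: $c\ge8$.* Put $M(x,y)=(x+y)\ln(x+y)-x\ln x-y\ln y$. Then

$$\Delta=\mathrm E\Big[uv\ln\Big(1+\frac1u\Big)+uv\ln\Big(1+\frac1v\Big)\Big]-\mathrm EM(uv,c)+c\,\mathrm E\ln\frac{(1+u)(1+v)}4+\frac{c-1}2 .$$

By Jensen's inequality with weights $p_ru_rv_r/c$, the first expectation is at most $2c\ln(1+1/c)\le2$.

The function $M(\cdot,c)$ is concave and vanishes at 0, and $uv\le14c$. Hence $\mathrm EM(uv,c)\ge cM(14,1)/14>0.26c$.

For the third term, let $\bar u=(u+v)/2$ and $V=\mathrm E(\bar u-1)^2\ge c-1\ge7$. By the Cauchy-Schwarz inequality, $(\bar u_r-1)^2\le V(1-p_r)/p_r\le13V$. Thus $\bar u\le t_2:=1+\sqrt{13V}$, and $t_2>10.5$.

Put $\Lambda(t)=\frac{t-1}2-\ln\frac{1+t}2$. It has a double zero at 1 and a decreasing second derivative, so $\Lambda(t)/(t-1)^2$ is decreasing. It is also increasing for $t\ge1$. Consequently

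$$\mathrm E\Lambda(\bar u)\ge\frac{V\Lambda(t_2)}{(t_2-1)^2}=\frac{\Lambda(t_2)}{13}\ge\frac{\Lambda(10.5)}{13}>\frac3{13}.$$

Since $(1+u)(1+v)\le(1+\bar u)^2$, the third term is at most $-2c\,\mathrm E\Lambda(\bar u)$. Altogether,

$$\frac\Delta c\le\frac12+\frac3{2c}-0.26-\frac6{13}<0 .$$

This proves that $K(p)=1$ when $p_{\min}\ge1/14$.

*Step 5: balanced responses with $R\ge15$.* Choose a set $A$ consisting of one class if $R=15$, and of $\lfloor R/16\rfloor$ classes otherwise. Let $q$ be its probability. Split the remaining classes as evenly as possible into $B_1$ and $B_2$, with probabilities $q_1$ and $q_2$. For $R=15$, we have $q=1/15$ and $q_1=q_2$. For $R\ge16$, we have $1/32<q\le1/16$ and $|q_1-q_2|\le1/16$.

Put $y=1-\sqrt{2q}$ and

$$u=\sqrt{2/q}\;1_A+\frac y{q_1}1_{B_1},\qquad v=\sqrt{2/q}\;1_A+\frac y{q_2}1_{B_2}.$$

These are densities with $c=2$. Both $\mu$ and $\nu$ are uniform within each of the three sets, and

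$$\mu(A)=\frac{1+q}2,\qquad \nu(A)-\mu(A)=\frac{4\sqrt{2q}-3q-1}{10}.$$

The last quantity is increasing in $q$ on $[1/32,1/15]$. Its absolute value is less than $0.0261$ for $R=15$ and less than $0.0227$ for $R\ge16$.

Given $A^c$, the probabilities of $B_1$ under $\mu$ and $\nu$ are

$$x_1=\frac12+\frac{q_1-q_2}{2(1-q)},\qquad x_2=\frac12+\frac{q_1-q_2}{2(1-q+2y)}.$$

They are equal for $R=15$. For $R\ge16$, we have $1-q+2y\le5/2$, so $|x_1-x_2|\le\frac1{32}(\frac{16}{15}-\frac25)=\frac1{48}$.

All of $\mu(A),\nu(A),x_1,x_2$ lie in $[0.4,0.6]$. On that interval, the divergence between Bernoulli laws with parameters $x$ and $x'$ is at most $(x-x')^2/0.48$. The chain rule and $\mu(A^c)<1/2$ now give

$$KL(\mu\|\nu)\le\frac{\max\{0.0261^2,\ 0.0227^2+\frac12\cdot48^{-2}\}}{0.48}<0.00153<\frac{\chi(2)}2 .$$

By (8), $\Delta(u,v)>0$. Lemma 4 then gives $K(p)>1$. ∎

**Theorem 3.3 proof:**

Add the discarded covariates to $X_S$ one at a time. By (C2), each is conditionally independent of the vector already assembled. By (3) and (4), each increment of $e$ is nonnegative. By (2), the increment due to $X_j$ is at most $K(p)e_j$. Summing and applying Theorem 3.1 proves the inequalities. The case $P=2$, $S=\{1\}$ is exactly (2), so $K(p)$ cannot be lowered. ∎

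**Theorem 3.4 proof:**

We use two published facts. First, $\sqrt{JS}$ is a metric [12]. Second, the empirical law $\hat Q$ of $N$ independent draws from a law $Q$ on at most $RL$ points satisfies [11, Theorem 11.2.1]

$$\Pr\{KL(\hat Q\|Q)>\varepsilon\}\le(N+1)^{RL}\exp(-N\varepsilon).$$

Apply the second fact to each pair $(X_j,Y)$ with $\varepsilon=\lambda_N/3$. With probability at least $1-\xi$, all $P$ of these divergences are at most $\varepsilon$. On this event, the divergence between the empirical and true products of marginals is at most $2\varepsilon$, by additivity and data processing.

We also have $JS(A\|B)\le\frac12KL(A\|B)$, because the midpoint minimizes $M\mapsto KL(A\|M)+KL(B\|M)$. The triangle inequality therefore gives

$$\big|\sqrt{\hat e_j}-\sqrt{e_j}\big|\le\sqrt{\varepsilon/2}+\sqrt\varepsilon\le\sqrt{\lambda_N}\qquad\text{for all }j.$$

Hence $e_j=0$ implies $j\notin\hat D$, and $j\notin\hat D$ implies $e_j\le4\lambda_N$. Theorem 3.3 holds for all sets simultaneously, so it applies to $\hat D$ and yields the stated bound. ∎
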